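# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE PROJECTED SPLINE ESTIMATOR IN SPARSE PARTIALLY LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

This paper concerns the divide-and-conquer estimator that Lian, Zhao and Lv (2019) proposed for the nonparametric function in a high-dimensional partially linear model. We give a short proof of their main theorem, which consists of a linear expansion and a pointwise normal limit. We keep their smoothness, tail, sparsity and population eigenvalue assumptions and their penalty level. The restricted eigenvalue assumption is dropped, and their seven growth conditions are replaced by two that follow from them. The argument requires no analysis of a profiled design and no block inversion formulas, and the resulting expansion is uniform in the evaluation point.

*MSC2020 subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Asymptotic normality, B-splines, debiased lasso, divide and conquer.

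## 1. Introduction.

In this paper, we revisit the limiting distribution of an averaged spline estimator in a partially linear model whose linear part is sparse, high-dimensional and allowed to vary across subpopulations. For a linear part of fixed dimension, Zhao, Cheng and Liu (2016) showed that averaging local estimates of the common function can match an oracle estimate. In high dimensions, the shrinkage bias of the lasso is not reduced by averaging and has to be corrected locally. Lee et al. (2017) and Battey et al. (2018) did this for linear models, and Lv and Lian (2022) did it for the coefficients of a partially linear model. For a single sample, Gregory, Mammen and Wahl (2021) and Kozbur (2021) studied inference on one nonparametric component in the presence of many other terms.

Lian, Zhao and Lv (2019), henceforth LZL, treated the nonparametric function in the distributed high-dimensional problem. Their estimator uses the residuals from lasso regressions of the spline basis on the linear covariates. Their main result, Theorem 3.2, gives a linear expansion and a normal limit for the average of the local estimators. Its proof, the only one we know of, rests on a preliminary theorem and seven lemmas. Four lemmas deal with the design after the spline space has been projected out, and one deals with the matrix that the estimator inverts. The last two deal with the spline approximation error, through the Woodbury identity and the decay of inverses of band matrices.

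Our contribution is a proof in which most of these steps do not arise. It is based on three observations.

First, a sharp rate for the linear coefficients is unnecessary. If the $K$ spline coefficients are counted as active coordinates along with the $s$ nonzero linear coefficients, one elementary argument covers every lasso in the procedure. The rate then involves $s+K$ in place of $s$, and the hypotheses of the theorem already allow for this loss.

Second, the numerator and the denominator of the estimator are instances of the same expression. One inequality handles both and gives a remainder of order $o(N^{-1/2})$ on each machine, where $N$ is the total sample size. No cancellation between machines is needed.

Third, the approximation error enters the expansion as an average of independent vectors. A mean and variance calculation shows that this average is negligible in Euclidean norm, so the entries of the inverse Gram matrix play no role.

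The individual tools are known. Pairing the lasso optimality condition with an $\ell_1$ error bound is the debiasing argument of Zhang and Zhang (2014) and van de Geer et al. (2014). LZL use it too, and Gregory, Mammen and Wahl (2021) study an estimator of the same algebraic form. Bounding remainders machine by machine follows Lee et al. (2017) and Battey et al. (2018). Merging the approximation error with the noise is customary for series estimators; see Belloni et al. (2015). Our lasso bound is the cone argument of Bickel, Ritov and Tsybakov (2009), with the familiar convention that unpenalized coordinates are active, combined with the entrywise comparison of Gram matrices in van de Geer and Bühlmann (2009). What we add is that these tools alone give the whole theorem, under weaker growth conditions.

Section 2 recalls the model and the estimator. Section 3 states and proves the theorem, and Section 4 concludes. The Appendix contains the three lemmas used in the proof.

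**Notation.** For vectors, $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the $\ell_1$, Euclidean and maximum norms, and $\|\cdot\|_0$ counts nonzero entries. For matrices, $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\max}$ are the Frobenius, operator and entrywise maximum norms. Limits are taken as $N\to\infty$, and inequalities are asserted for all large $N$. The positive constants $c$ and $C$ may change between occurrences. They do not depend on $N$, the subpopulation or any coordinate index.

## 2. The model and the projected spline estimator.

The indices $1,\dots,N$ are split into subpopulations $\mathcal S_1,\dots,\mathcal S_m$ of size $n=N/m$, and

$$
y_i=f(w_i)+x_i^{\rm T}\beta_0^{(j)}+\epsilon_i,\qquad i\in\mathcal S_j,
\tag{2.1}
$$

where $w_i\in[0,1]$ and $x_i\in\mathbb R^p$. The dimension $p$ may exceed $N$. We write $(w,x,\epsilon)$ for a generic observation, and use the subscripts $k$ and $l$ for coordinates.

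Let $B=(B_1,\dots,B_K)^{\rm T}$ be the B-spline basis of fixed order $q$ on $[0,1]$ with equally spaced knots, scaled so that $\sum_kB_k=\sqrt K$. Let $C^a$ be the Hölder class of functions whose derivative of order $\lceil a\rceil-1$ is Hölder continuous with exponent $a-\lceil a\rceil+1$. Suppose the density of $w$ on $[0,1]$ lies between two positive constants. We use the following standard facts, as LZL do.

**(S1)** Each $B_k$ is nonnegative and supported on an interval of length at most $C/K$, and $B_kB_{k'}\equiv0$ for $|k-k'|\ge q$. Hence $K/q\le\|B(t)\|^2\le K$ for all $t$, and $E[B_k(w)^\nu]\le CK^{(\nu-2)/2}$ for all $\nu\ge2$.

**(S2)** The eigenvalues of $E[B(w)B(w)^{\rm T}]$ lie in $[c,C]$.

**(S3)** If $g\in C^a$ with $1\le a\le q$ and bounded Hölder constant, then its least squares projection $\Pi g$ on the spline space, under the law of $w$, satisfies $\sup_t|g(t)-\Pi g(t)|\le CK^{-a}$.

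For (S1), (S2) and the approximation order of splines, see de Boor (2001) and Schumaker (2007). The projection attains this order because $\Pi$ is bounded in the supremum norm uniformly in $K$ (Huang (2003), Theorem A.1).

Define $\theta_0$ by $\Pi f=B^{\rm T}\theta_0$, and put

$$
r=f-\Pi f,\qquad z=B(w),\qquad e=\epsilon+r(w).
$$

The population regression of $z$ on $x$ has coefficient matrix, residual and residual Gram matrix

$$
\gamma=(\gamma_1,\dots,\gamma_K)=(E[xx^{\rm T}])^{-1}E[xz^{\rm T}],\qquad u=z-\gamma^{\rm T}x,\qquad \Omega=E[uu^{\rm T}].
$$

In particular $E[xu^{\rm T}]=0$. When working within one subpopulation, we omit the superscript $(j)$ and write $E_n$ for the average over its $n$ observations. There we have

$$
y=z^{\rm T}\theta_0+x^{\rm T}\beta_0+e,\qquad z_k=x^{\rm T}\gamma_k+u_k,\quad k=1,\dots,K.
\tag{2.2}
$$

These regressions are fitted by any minimizers

$$
(\theta^*,\hat\beta)\in\arg\min_{\theta,\beta}\ \tfrac12E_n[(y-z^{\rm T}\theta-x^{\rm T}\beta)^2]+\tfrac\lambda n\|\beta\|_1,
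\tag{2.3}
$$

$$
\hat\gamma_k\in\arg\min_{b}\ \tfrac12E_n[(z_k-x^{\rm T}b)^2]+\tfrac\lambda n\|b\|_1 .
\tag{2.4}
$$

Minimizing (2.3) over $\theta$ first gives the profiled criterion (2.12) of LZL, so $\hat\beta$ is their estimator of $\beta_0$. With $\hat\gamma=(\hat\gamma_1,\dots,\hat\gamma_K)$ and $\hat u=z-\hat\gamma^{\rm T}x$, their local projected estimator is

$$
\hat\theta=\hat\Omega^{-1}E_n[\hat u\,(y-x^{\rm T}\hat\beta)],\qquad \hat\Omega=E_n[\hat uz^{\rm T}].
\tag{2.5}
$$

We set $\hat\theta=0$ if $\hat\Omega$ is singular. The aggregated estimators are $\check\theta=m^{-1}\sum_j\hat\theta^{(j)}$ and $\check f(t)=B(t)^{\rm T}\check\theta$.

## 3. Asymptotic properties.

We work under the following conditions, numbered as in LZL. A variable $\xi$ is called sub-Gaussian if $(E|\xi|^\nu)^{1/\nu}\le C\sqrt\nu$ for all $\nu\ge1$.

**(A1)** Model (2.1) holds, and the triples $(w_i,x_i,\epsilon_i)$ are independent copies of $(w,x,\epsilon)$.

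**(A2)** The density of $w$ on $[0,1]$ lies between two positive constants. The error $\epsilon$ is sub-Gaussian and independent of $(w,x)$, with mean zero and fixed variance $\sigma^2>0$.

**(A3)** $f\in C^\alpha$ for some $\alpha\ge1$.

**(A4)** Each $x_l$ is sub-Gaussian, and the eigenvalues of $E[xx^{\rm T}]$ lie in $[c,C]$. Each $x_lu_k$ is subexponential with parameters $(C_1,C_2\sqrt K)$, that is, $\log E\exp(ax_lu_k)\le C_1^2a^2/2$ for $|a|<1/(C_2\sqrt K)$.

**(A5)** Each function $g_l(t)=E[x_l\mid w=t]$ lies in $C^{\alpha'}$, where $\alpha'\ge1$ and $q\ge\max(\alpha,\alpha')$. The smallest eigenvalue of $E[(x-E[x|w])(x-E[x|w])^{\rm T}]$ is at least $c$.

**(A6)** $\|\beta_0^{(j)}\|_0\le s$, $\|\gamma_k\|_0\le s$ and $\|\gamma_k\|_1\le C$ for all $j$ and $k$.

As in LZL, the constants here, including the Hölder constants, are uniform in $N$ and in the indices. Their restricted eigenvalue condition (A7) is not imposed. Write $L=\log(p\vee N)$.

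**THEOREM 3.1.** *Suppose that* (A1)–(A6) *hold, that* $\lambda=C_\lambda\sqrt{nL}$ *with a sufficiently large constant* $C_\lambda$, *and that*

$$
\frac{(s+K)\sqrt K\,L}{n}=o(N^{-1/2}),\qquad N=o(K^{2\alpha+2\alpha'-1}).
\tag{3.1}
$$

*Then*

$$
\Big\|\check\theta-\theta_0-(N\Omega)^{-1}\sum_{i=1}^Nu_i\epsilon_i\Big\|=o_p(N^{-1/2}),
\tag{3.2}
$$

*where* $u_i=B(w_i)-\gamma^{\rm T}x_i$. *Consequently, uniformly in* $t\in[0,1]$,

$$
B(t)^{\rm T}(\check\theta-\theta_0)=B(t)^{\rm T}(N\Omega)^{-1}\sum_{i=1}^Nu_i\epsilon_i+o_p\big(\sqrt{K/N}\big).
\tag{3.3}
$$

*Moreover, for each* $t\in[0,1]$,

$$
\frac{\check f(t)-f(t)+r(t)}{\{\sigma^2B(t)^{\rm T}(N\Omega)^{-1}B(t)\}^{1/2}}\xrightarrow{d}N(0,1),
\tag{3.4}
$$

*where* $r$ *is nonrandom and* $\sup_t|r(t)|=O(K^{-\alpha})$.

**REMARK 1.** Theorem 3.1 contains Theorem 3.2 of LZL. In their full-sample matrix notation, $N\Omega=E[(\mathbf Z-\mathbf X\gamma)^{\rm T}(\mathbf Z-\mathbf X\gamma)]$ and $\sum_iu_i\epsilon_i=(\mathbf Z-\mathbf X\gamma)^{\rm T}\boldsymbol\epsilon$, so (3.3) and (3.4) give their two conclusions. The first condition in (3.1) follows by adding their conditions $s\sqrt KL/n=o(N^{-1/2})$ and $K^2L/n=o(N^{-1/2})$. The second is one of their hypotheses.

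The range of $m$ can be strictly larger here. For example, if $\alpha=\alpha'=2$, $K\asymp N^{1/5}$ and $s=O(K)$, then (3.1) amounts to $m=o(N^{1/5}/L)$, whereas their conditions require $m=o(N^{1/10}/L)$.

**REMARK 2.** LZL first establish the rate $s\sqrt{L/n}$ for $\|\hat\beta-\beta_0\|_1$, which is the purpose of their Lemmas 1–4. We neither use nor reprove that auxiliary result. Our rate $(s+K)\sqrt{L/n}$ adds $K^{3/2}L/n$ to the remainder, and our bound for inverting $\hat\Omega$ contributes a term of that order anyway. The work done by their Lemmas 6 and 7 and displays (3.12)–(3.15) is done here by (3.8) and Lemma 1(ii).

**REMARK 3.** In their Remark 4, LZL bound the eigenvalues of $\Omega$ under a further assumption on the Gram matrix of $(z,x)$. Lemma 1(i) shows that no further assumption is needed.

**PROOF OF THEOREM 3.1.** Put $\tau=\sqrt{L/n}$ and $d=s+K$. The first condition in (3.1) reads $d\sqrt K\tau^2=o(N^{-1/2})$. Since $\tau\ge N^{-1/2}$, the two conditions give

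$$
d\sqrt K\,\tau\to0,\qquad K^3/N\to0,\qquad K\to\infty,\qquad K^{-\alpha-\alpha'}\le\tau .
\tag{3.5}
$$

*Expansion on one machine.* Work on the event of Lemma 2, whose probability tends to one, and fix a subpopulation. The optimality condition for (2.4) gives $\|E_n[\hat ux^{\rm T}]\|_{\max}\le\lambda/n=C_\lambda\tau$. Let $\zeta$ be one of $e,u_1,\dots,u_K$, so that $\|E_n[x\zeta]\|_\infty\le C\tau$ by Lemma 2. For every $b\in\mathbb R^p$, Hölder's inequality and Lemma 3 give

$$
\begin{aligned}
\big\|E_n[\hat u(\zeta+x^{\rm T}b)]-E_n[u\zeta]\big\|_\infty
&=\big\|E_n[\hat ux^{\rm T}]\,b-(\hat\gamma-\gamma)^{\rm T}E_n[x\zeta]\big\|_\infty\\
&\le C\tau\|b\|_1+Cd\tau^2 .
\end{aligned}
\tag{3.6}
$$

We apply this to both regressions in (2.2). Taking $(\zeta,b)=(u_k,\gamma_k)$ for each $k$ gives $\|\hat\Omega-E_n[uu^{\rm T}]\|_{\max}\le C\tau$. By Lemma 2, therefore, $\|\hat\Omega-\Omega\|\le CK\tau\to0$. Lemma 1(i) now shows that $\hat\Omega$ is invertible, with

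$$
\|\hat\Omega^{-1}\|_{\rm op}\le C,\qquad \|\hat\Omega^{-1}-\Omega^{-1}\|_{\rm op}\le CK\tau .
$$

Next take $(\zeta,b)=(e,\beta_0-\hat\beta)$. Then $\zeta+x^{\rm T}b=y-x^{\rm T}\hat\beta-z^{\rm T}\theta_0$, and $\|b\|_1\le Cd\tau$ by Lemma 3. So (2.5) and (3.6) give

$$
\|\hat\Omega(\hat\theta-\theta_0)-E_n[ue]\|_\infty\le Cd\tau^2 .
$$

Since $\|E_n[ue]\|\le C\sqrt K\tau$ by Lemma 2, the last two displays yield

$$
\|\hat\theta-\theta_0-\Omega^{-1}E_n[ue]\|\le C\sqrt K\,d\tau^2+CK\tau\cdot\sqrt K\tau\le Cd\sqrt K\tau^2 .
\tag{3.7}
$$

*Averaging.* The bound (3.7) holds on all machines at once and is $o(N^{-1/2})$. Averaging gives (3.2) with $\epsilon_i+r(w_i)$ in place of $\epsilon_i$.

To remove $r$, note that $\|z\|^2\le K$ and that $E(x^{\rm T}\gamma_k)^4\le C$ by Minkowski's inequality, (A4) and (A6). Hence $E\|u\|^4\le CK^2$. Also $E[u\,r(w)]=E[ue]$. By independence, Lemma 1(ii) and (S3),

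$$
\begin{aligned}
E\Big\|\frac1N\sum_{i=1}^Nu_ir(w_i)\Big\|^2
&\le\|E[ue]\|^2+\frac{E[\|u\|^2r(w)^2]}{N}\\
&\le CK^{1-2\alpha-2\alpha'}+\frac{CK^{1-2\alpha}}{N}=o(1/N).
\end{aligned}
\tag{3.8}
$$

The last step uses the second condition in (3.1), $\alpha\ge1$ and $K\to\infty$. As $\|\Omega^{-1}\|_{\rm op}\le C$, this proves (3.2). Then (3.3) follows from $\|B(t)\|\le\sqrt K$.

*Normal limit.* Let $V=\sigma^2B(t)^{\rm T}\Omega^{-1}B(t)$, so that $V\asymp K$ by (S1) and Lemma 1(i). The variables $\xi_i=V^{-1/2}B(t)^{\rm T}\Omega^{-1}u_i\epsilon_i$ are i.i.d. with mean zero and variance one, and $|\xi_i|\le C\|u_i\||\epsilon_i|$. Thus $E\xi_i^4/N\le CK^2/N\to0$, and Lyapunov's theorem gives $N^{-1/2}\sum_i\xi_i\xrightarrow{d}N(0,1)$.

Finally, $\check f(t)-f(t)+r(t)=B(t)^{\rm T}(\check\theta-\theta_0)$. By (3.3), the ratio in (3.4) therefore equals $N^{-1/2}\sum_i\xi_i+o_p(1)$. The bound on $r$ is (S3). □

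## 4. Conclusion.

Under (A1)–(A6), the growth conditions (3.1) and the stated penalty level, the main theorem of LZL follows from one concentration event, one lasso bound and the inequality (3.6). On that event, each local estimator is within $C(s+K)\sqrt K\log(p\vee N)/n$ of its linear approximation, so aggregation needs only the triangle inequality. We do not claim that the resulting restriction on the number of machines is sharp. Exploiting cancellation among the local remainders might relax it.

## APPENDIX: LEMMAS

The hypotheses of Theorem 3.1 are in force, and hence so is (3.5). Let $v=(z^{\rm T},x^{\rm T})^{\rm T}$ and $\Sigma=E[vv^{\rm T}]$.

**LEMMA 1.** (i) *There is a constant* $c_0>0$ *such that all eigenvalues of* $\Sigma$ *are at least* $c_0$, *and those of* $\Omega$ *lie in* $[c_0,C]$.

(ii) $\|E[ve]\|_\infty+\|E[ue]\|_\infty\le CK^{-\alpha-\alpha'}$.

**PROOF.** (i) Let $\xi=a^{\rm T}z+b^{\rm T}x$. Since $z$ is a function of $w$, (A5) gives

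$$
E\xi^2\ge E(\xi-E[\xi|w])^2\ge c\|b\|^2 .
$$

By (S2) and (A4), it follows that

$$
c\|a\|^2\le E(a^{\rm T}z)^2\le2E\xi^2+C\|b\|^2\le CE\xi^2 .
$$

Together these prove the claim for $\Sigma$. Choosing $b=-\gamma a$ gives $a^{\rm T}\Omega a\ge c_0\|a\|^2$. Since $a^{\rm T}u$ is a least squares residual of $a^{\rm T}z$, we also have $a^{\rm T}\Omega a\le E(a^{\rm T}z)^2\le C\|a\|^2$.

(ii) The error $\epsilon$ is centered and independent of $v$, and $r$ is orthogonal to every spline. Hence $E[ze]=0$ and

$$
E[x_le]=E[g_l(w)r(w)]=E[(g_l-\Pi g_l)(w)\,r(w)],
$$

which is at most $CK^{-\alpha-\alpha'}$ in absolute value by (S3). Finally, $E[u_ke]=-\gamma_k^{\rm T}E[xe]$ and $\|\gamma_k\|_1\le C$. □

**LEMMA 2.** *There is a constant* $A$, *not depending on* $C_\lambda$, *such that with probability at least* $1-10/(p\vee N)$ *the following bounds hold in every subpopulation:*

$$
\max\big\{\|E_n[ve]\|_\infty,\ \|E_n[ue]\|_\infty,\ \|E_n[xu^{\rm T}]\|_{\max}\big\}\le A\tau,
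\tag{A.1}
$$

$$
\|E_n[vv^{\rm T}]-\Sigma\|_{\max}\le A\sqrt K\tau,\qquad \|E_n[uu^{\rm T}]-\Omega\|\le AK\tau .
\tag{A.2}
$$

**PROOF.** Let $\xi$ be any of the variables

$$
x_lu_k,\qquad x_lx_{l'},\qquad x_le,\qquad z_ke,\qquad z_kz_{k'}/\sqrt K .
$$

There are at most $5(p\vee N)^2$ of them. We claim that $\log E\exp\{\pm\tau(\xi-E\xi)\}\le C_3\tau^2$ for a constant $C_3$. For $x_lu_k$ this is (A4), since $\sqrt K\tau\to0$. The other four types satisfy Bernstein's moment condition

$$
E|\xi|^\nu\le\nu!\,C^\nu K^{(\nu-2)/2},\qquad \nu=2,3,\dots.
$$

Indeed, $x_lx_{l'}$ and $x_le$ are products of two sub-Gaussian variables, so the Cauchy–Schwarz inequality applies. The last two types are bounded in absolute value by $Cz_k(1+|\epsilon|)$, so (S1) and the independence of $\epsilon$ and $w$ apply. The claim now follows from $\log a\le a-1$:

$$
\log E\exp\{\pm\tau(\xi-E\xi)\}\le E[\exp(\pm\tau\xi)-1\mp\tau\xi]\le C^2\tau^2\sum_{\nu\ge2}(C\sqrt K\tau)^{\nu-2}\le C_3\tau^2 .
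$$

Write $D=E_n-E$. Markov's inequality applied to $\exp(\pm n\tau D[\xi])$ gives

$$
P\{|D[\xi]|>(C_3+4)\tau\}\le2\exp(-4n\tau^2)=2(p\vee N)^{-4}.
$$

By a union bound, $|D[\xi]|\le(C_3+4)\tau$ for all listed $\xi$ and all $m\le N$ subpopulations, with the stated probability.

On this event, use the identities

$$
\begin{aligned}
D[xz^{\rm T}]&=D[xu^{\rm T}]+D[xx^{\rm T}]\gamma,\\
D[ue]&=D[ze]-\gamma^{\rm T}D[xe],\\
D[uu^{\rm T}]-D[zz^{\rm T}]&=-D[zx^{\rm T}]\gamma-\gamma^{\rm T}D[xu^{\rm T}].
\end{aligned}
$$

Because $\|\gamma_k\|_1\le C$, they show in turn that every entry on the left is at most $C\tau$ in absolute value. Now (A.1) follows from $E[xu^{\rm T}]=0$, Lemma 1(ii) and $K^{-\alpha-\alpha'}\le\tau$. By (S1), $D[zz^{\rm T}]$ has at most $2qK$ nonzero entries. Each is at most $C\sqrt K\tau$ in absolute value, so $\|D[zz^{\rm T}]\|\le CK\tau$. Both parts of (A.2) follow. □

**LEMMA 3.** *Suppose* $C_\lambda\ge2A$. *On the event of Lemma 2, in every subpopulation,*

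$$
\|\hat\beta-\beta_0\|_1\le Cd\tau,\qquad \max_k\|\hat\gamma_k-\gamma_k\|_1\le Cd\tau .
$$

**PROOF.** For (2.3), let $\zeta=e$ and $h=(\theta^*-\theta_0,\ \hat\beta-\beta_0)\in\mathbb R^{K+p}$. For (2.4), let $\zeta=u_k$ and $h=(0,\ \hat\gamma_k-\gamma_k)\in\mathbb R^{K+p}$. In either case the fitted residual is $\zeta-v^{\rm T}h$. With $\rho=\lambda/n=C_\lambda\tau$, (A.1) gives $2|E_n[\zeta v^{\rm T}h]|\le\rho\|h\|_1$.

Let $T$ consist of the first $K$ coordinates and those corresponding to the support of $\beta_0$ or $\gamma_k$, respectively. Then $|T|\le d$. Comparing the criterion at its minimizer with its value at the true coefficients, we obtain

$$
0\le E_n[(v^{\rm T}h)^2]\le\rho\|h\|_1+2\rho(\|h_T\|_1-\|h_{T^c}\|_1)=\rho(4\|h_T\|_1-\|h\|_1).
$$

Hence $\|h\|_1\le4\|h_T\|_1\le4\sqrt d\,\|h\|$, and $E_n[(v^{\rm T}h)^2]\le3\rho\|h\|_1$. On the other hand, Lemma 1(i), (A.2) and $d\sqrt K\tau\to0$ give

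$$
E_n[(v^{\rm T}h)^2]\ge c_0\|h\|^2-A\sqrt K\tau\|h\|_1^2\ge\Big(\frac{c_0}{16d}-A\sqrt K\tau\Big)\|h\|_1^2\ge\frac{c_0}{32d}\|h\|_1^2 .
$$

Therefore $\|h\|_1\le96\,d\rho/c_0\le Cd\tau$. □
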